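# Sharp Contraction Factors for Higher-Order Upper Bounds on the Expectation of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokov and Morton bound the expectation of a convex function on a $d$-dimensional rectangle or simplex by a decreasing sequence $EM_1\ge EM_2\ge\cdots$. We determine how far this monotonicity can be strengthened. Suppose that the random vector stays a relative distance $p$ from the boundary, and fix an integer $r\ge2$. Let $\theta$ be the worst-case ratio of the errors of $EM_{rn}$ and $EM_n$ over all such random vectors and all convex functions. For $d=1$ we find $\theta$ exactly. In general we find it up to a term that vanishes as $np\to\infty$, uniformly in $d$. The limiting factor rises from $r^{-1/2}$ to $1$ with the dimension, and reaches $1$ when $d(1-p)^{rn}=1$. It follows that $4EM_{2n}-3EM_n$ is a *lower* bound for every convex function once $np\ge C\log(d+1)$, where $C$ is an absolute constant. The logarithm is necessary. For jointly convex Lipschitz stochastic programs and large $np$, the same extrapolation bounds the optimal value up to a term exponentially small in $np$.

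## 1 Introduction

This paper asks how much is gained by raising the order of the Edmundson-Madansky-type bounds of Dokov and Morton [6]. Their Theorems 2–4 show that the error never increases, and their Theorem 6 justifies using the bounds in a stochastic program when the order is large enough. These results do not say whether a given increase in order removes any fixed part of the error, or when one may stop.

After an affine change of variables, the domain $\Xi$ is the cube $[0,1]^d$ or the simplex $\{x\in\mathbf R^{d+1}_+:\sum_j x_j=1\}$. For $x\in\Xi$, let $\omega_1,\omega_2,\dots$ be independent random vertices of $\Xi$ with mean $x$. On the cube their coordinates are also independent. The Bernstein polynomials and the bounds of [6] are

$$B_k(f;x)=\mathbf Ef\Big(\frac{\omega_1+\dots+\omega_k}{k}\Big),\qquad EM_k=\mathbf EB_k(f;\xi).$$

We say that $\xi$ has *margin* $p>0$ if its support lies in $\Xi_p$. Here $\Xi_p=[p,1-p]^d$ with $p\le1/2$ for the cube, and $\Xi_p=\{x\in\Xi:\min_jx_j\ge p\}$ with $p\le1/(d+1)$ for the simplex. Thus $np$ measures the margin in cells of the order-$n$ grid. A margin can be created by enlarging the domain whenever $f$ remains finite and convex there, as it does under complete recourse.

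Fix an integer $r\ge2$ and write $m=rn$. The *contraction factor* $\theta=\theta(\Xi,p,n,r)$ is the least number such that

$$EM_m-\mathbf Ef(\xi)\le\theta\,\big(EM_n-\mathbf Ef(\xi)\big)\tag{1}$$

for every convex $f:\Xi\to\mathbf R$ and every $\xi$ with margin $p$. By integration, it is enough to check (1) for constant $\xi$. The results of [6] give $\theta\le1$. Any improvement turns two upper bounds into a two-sided estimate:

$$EM_m-\frac{\theta}{1-\theta}\,(EM_n-EM_m)\le\mathbf Ef(\xi)\le EM_m.\tag{2}$$

No smaller coefficient is valid in (2). We compute $\theta$ exactly for $d=1$ in Theorem 2, and up to $o(1)$ as $np\to\infty$, uniformly in $d$, in Theorem 7. The worst cases are recourse functions of simple linear programs.

Monotonicity of univariate Bernstein polynomials for convex $f$ goes back to Temple [16], and extremal properties at a fixed order are studied in [1]. For a fixed function, the error has order $1/n$ at a point of positive second derivative, by Voronovskaya's theorem, and order $n^{-1/2}$ at a kink [2]. Butzer [3] combines several orders to accelerate convergence for smooth functions. Totik [17] determines the uniform norm of the error up to constant factors. None of these results gives (1) with $\theta<1$, because the function in (1) may depend on $n$ and the error at the points that matter may be exponentially small. We know of no earlier inequality of this kind, even for $d=1$.

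In finite element analysis, the analogue of (1) is called the saturation assumption, and its use as in (2) is standard; see [8]. In stochastic programming, lower bounds usually come from separate constructions, such as Jensen's inequality or the second-order bounds of [7, 9]. The lower bound in (2) needs no data beyond those used for $EM_m$.

Sharp dilation constants for convex domination by a reference law are studied in [11]. Such a domination cannot prove (1). The approximating distributions of orders $n$ and $m$ both charge the vertices of $\Xi$, so no shrunken copy of the first dominates the second. We prove an approximate domination for Lipschitz functions, and then remove the Lipschitz condition by a dimension-free estimate for the probability of leaving a convex set.

Section 2 treats one variable. Section 3 introduces the limiting factor and compares two binomial distributions. Section 4 proves the multivariate result, Section 5 gives a stopping rule for stochastic programs, and Section 6 is a summary. The letters $c$ and $C$ denote positive constants that depend at most on $r$ and may change from line to line.

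## 2 The Univariate Case

Fix $0<x<1$, let $\eta_k$ be binomial with parameters $k$ and $x$, and put $F_k(t)=\mathbf E(\eta_k/k-t)_+$. Convex functions are built from hinge functions, so we begin by comparing $F_m$ with $F_n$. In the terminology of [15], the following is a comparison in the mean residual life order.

**Lemma 1** *The ratio $F_m/F_n$ is nonincreasing on $[0,1)$.*

*Proof.* Each $F_k$ is positive, continuous and piecewise linear on $[0,1)$. Away from its breakpoints, $-F_k/F_k'=\mathbf E[\eta_k/k-t\mid\eta_k>kt]$. It therefore suffices to show

$$\mathbf E[\eta_m\mid\eta_m>mt]\le r\,\mathbf E[\eta_n\mid\eta_n>nt].$$

Let $j$ be the integer with $j-1\le nt<j$. Divide the $m$ trials into $r$ blocks of length $n$, and let $A$ be the event that every block has at least $j$ successes. Then $A\subset\{\eta_m\ge rj\}$. Also, $\mathbf P(A\mid\eta_m=i)$ is nondecreasing in $i$, as one sees by changing a uniformly chosen failure into a success. Reweighting a distribution by a nondecreasing function cannot lower its mean. Hence

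$$\mathbf E[\eta_m\mid\eta_m>mt]\le\mathbf E[\eta_m\mid\eta_m\ge rj]\le\mathbf E[\eta_m\mid A]=r\,\mathbf E[\eta_n\mid\eta_n\ge j],$$

as required. ■

The worst hinge thus has its kink at $x$, and this identifies the contraction factor.

**Theorem 2** *Let $R(x)=\mathbf E|\eta_m/m-x|\,/\,\mathbf E|\eta_n/n-x|$. Every convex $f:[0,1]\to\mathbf R$ satisfies*

$$B_m(f;x)-f(x)\le R(x)\,\big(B_n(f;x)-f(x)\big),\tag{3}$$

*with equality for $f(y)=|y-x|$. Hence $\theta=\max_{p\le x\le1-p}R(x)$. If $r=2$ and $k$ is an integer nearest to $nx$, then*

$$R(x)=\frac{\binom{2n}{2k}}{\binom nk}\,x^k(1-x)^{n-k}\le\max\Big\{\frac34,\;x^n,\;(1-x)^n\Big\}.\tag{4}$$

*In this case $\theta\le3/4$ if and only if $(1-p)^n\le3/4$.*

*Proof.* Only finitely many values of $f$ enter (3), so we may take $f$ piecewise linear. It is then an affine function plus a nonnegative combination of functions $(y-t)_+$ with $x\le t<1$ and $(t-y)_+$ with $0<t\le x$. Affine functions contribute nothing. For the first kind of hinge, (3) reads $F_m(t)\le R(x)F_n(t)$, which follows from Lemma 1 because $R(x)=F_m(x)/F_n(x)$. The second kind follows by reflection.

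De Moivre's formula (see [5]) states that

$$\mathbf E|\eta_n/n-x|=2\binom{n-1}{i}x^{i+1}(1-x)^{n-i}\qquad\text{for } i\le nx\le i+1 .$$

Applying it at orders $n$ and $2n$, on each side of $k/n$, gives the identity in (4). For $k=0$ and $k=n$ the value is $(1-x)^n$ and $x^n$, respectively.

For $0<k<n$ the expression is largest at $x=k/n$, where it equals $3/4$ if $n=2$ and $20/27$ if $n=3$. For $n\ge4$ we use Robbins' form of Stirling's formula [14]: $i!=\sqrt{2\pi i}\,(i/e)^ie^{a_i}$ with $1/(12i+1)<a_i<1/(12i)$. It gives $0<a_i-a_{2i}<13/(300i)$. Since $1/k+1/(n-k)\le4/3$,

$$R(k/n)=2^{-1/2}\exp\big[(a_k-a_{2k})+(a_{n-k}-a_{2n-2k})-(a_n-a_{2n})\big]<2^{-1/2}e^{13/225}<\frac34 .$$

This proves (4). Finally, if $(1-p)^n>3/4$ then $np<1/2$, so $R(p)=(1-p)^n>3/4$. ■

A margin of $0.29$ of one grid cell therefore guarantees

$$4EM_{2n}-3EM_n\le\mathbf Ef(\xi)\le EM_{2n}.\tag{5}$$

The first inequality is an equality for $n=2$, $\xi\equiv1/2$ and $f(y)=|y-1/2|$. Some margin is indispensable, since $R(x)\to1$ as $x\to0$.

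## 3 The Limiting Factor and Its Interpretation

When there are many coordinates, some of them undergo large deviations. The contraction factor then depends on the binomial rate function. For $\rho\ge0$, $0\le u\le1$ and $0<\kappa\le\infty$, define

$$J_\rho(u)=\int_0^u\frac{(u-t)\,dt}{(1-t)(1+\rho t)},\qquad u_\rho(\kappa)=\max\{u\in[0,1]:J_\rho(u)\le\kappa\},$$

$$\Theta_\rho(\kappa)=\frac{u_\rho(\kappa/r)}{u_\rho(\kappa)},\qquad \Theta_\rho(0)=r^{-1/2}.$$

Since $J_\rho(u)=u^2/2+O(u^3)$ uniformly for $\rho\le1$, the function $\Theta$ is continuous on $[0,1]\times[0,\infty]$. It equals $1$ exactly when $\kappa\ge rJ_\rho(1)$. We have $J_0(1)=1$, and $J_\rho(1)=\rho^{-1}\log(1+\rho)$ for $\rho>0$.

From now on we put

$$\rho=\frac{p}{1-p},\qquad\nu=n\rho,\qquad\kappa=\frac{\log d}{\nu}.\tag{6}$$

Then $np\le\nu\le2np$, and $\Theta_\rho(\kappa)=1$ if and only if $d(1-p)^{rn}\ge1$.

To interpret $\Theta$, suppose that $d$ coordinates of $x$ equal $p$. Among those coordinates of the order-$n$ sample mean, the smallest has covered about the fraction $u_\rho(\kappa)$ of the distance from $p$ to zero. At order $rn$ the fraction is about $u_\rho(\kappa/r)$, and $\Theta$ is the ratio of the two. For $r=2$ and $\rho=0$, some rounded values are:

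| $\kappa$ | 0 | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| $\Theta_0(\kappa)$ | 0.707 | 0.759 | 0.813 | 0.932 | 1 |

We first check that neither a smaller deviation nor a larger distance from the boundary gives a worse ratio. Let

$$D(y\|q)=y\log\frac yq+(1-y)\log\frac{1-y}{1-q},\qquad H_q(u)=D\big(q(1-u)\,\|\,q\big),$$

and let $v_q(s)=\max\{u\in[0,1]:H_q(u)\le s\}$. Differentiating twice shows that $H_q=\rho_qJ_{\rho_q}$ with $\rho_q=q/(1-q)$. In particular, $v_p(s)=u_\rho(s/\rho)$.

**Lemma 3** *If $p\le1/2$, $p\le q<1$ and $0<s'\le s$, then $v_q(s'/r)\le\Theta_\rho(s/\rho)\,v_q(s')$.*

*Proof.* Write $\lambda=\Theta_\rho(s/\rho)$, $u=v_p(s)$ and $v=v_q(s')$. We may assume $\lambda<1$. Then $H_p(\lambda u)=s/r\ge H_p(u)/r$. It suffices to prove $H_q(\lambda v)\ge s'/r$.

The ratio
$$\frac{H_q''(t)}{H_p''(t)}=\frac{\rho_q(1+\rho t)}{\rho(1+\rho_qt)}$$
is at least $1$ and is nonincreasing. Both properties pass to $H_q/H_p$ on integrating twice from zero. In particular $v\le u$. If $v=1$, then $u=1$ and $H_q(\lambda)\ge H_p(\lambda)=s/r\ge s'/r$.

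If $v<1$, then $H_q(v)=s'$. The Taylor coefficients of $1/((1-t)(1+\rho t))$ are nonnegative because $\rho\le1$. The same holds for $H_p$, so $\log H_p(e^t)$ is convex in $t$. Therefore

$$\frac{H_q(\lambda v)}{H_q(v)}\ge\frac{H_p(\lambda v)}{H_p(v)}\ge\frac{H_p(\lambda u)}{H_p(u)}\ge\frac1r.\qquad■$$

Taking $q=p$ shows that $\Theta_\rho$ is nondecreasing, and hence at least $r^{-1/2}$.

To pass from rate functions to distributions we use an inequality of Zubkov and Serov [18]. Let $\eta$ be binomial with parameters $k$ and $q$, let $\Phi$ be the standard normal distribution function, and put $z_i=\operatorname{sgn}(i-kq)\sqrt{2kD(i/k\|q)}$. Then

$$\Phi(z_i)\le\mathbf P(\eta\le i)\le\Phi(z_{i+1}),\qquad 0\le i<k.\tag{7}$$

(Their statement has $(1-q)^k$ and $1-q^k$ in place of $\Phi(z_0)$ and $\Phi(z_k)$, which is stronger.)

Define
$$\psi_k(z)=\begin{cases}-kq\,v_q\big(z^2/(2k)\big),&z\le0,\\ k(1-q)\,v_{1-q}\big(z^2/(2k)\big),&z\ge0.\end{cases}$$
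This function is nondecreasing, has range $[-kq,k(1-q)]$, and satisfies $\psi_k(z_i)=i-kq$. Realize $\eta$ as the $\Phi(Z)$-quantile of its distribution, where $Z$ is standard normal. By (7), the event $\eta=i$ implies $Z\le z_{i+1}$ if $i<k$, and $Z>z_{i-1}$ if $i>0$. Consequently

$$|\eta-kq-\psi_k(Z)|\le1.\tag{8}$$

We also record a moment estimate. A centered binomial variable $S$ with variance $\sigma^2\ge1/2$ has $\mathbf ES^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality then gives

$$\mathbf ES_+=\tfrac12\mathbf E|S|\ge\sigma/5.\tag{9}$$

**Lemma 4** *Let $\nu\ge2$, $p\le q\le1-p$ and $L>0$. Let $S$ and $S'$ be centered binomial variables with parameters $(n,q)$ and $(rn,q)$. Put $\sigma^2=\operatorname{Var}S$ and $\lambda=\Theta_\rho(L/\nu)+20/\sqrt\nu$. Then every convex $1$-Lipschitz $\varphi:\mathbf R\to\mathbf R$ satisfies*

$$\mathbf E\varphi\Big(\frac{S'}{r\lambda}\Big)\le\mathbf E\varphi(S)+C\sigma(1+L)e^{-L}.$$

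*The conclusion also holds, with $\rho=0$ and any real $\nu\ge2$, for centered Poisson variables with parameters $\mu\ge\nu$ and $r\mu$.*

*Proof.* Write $\lambda_0=\Theta_\rho(L/\nu)$ and $\varepsilon=20/\sqrt\nu$. Since $\sigma^2\ge np(1-p)\ge\nu/4$, inequality (9) gives $\varepsilon\,\mathbf ES_+\ge2$.

Construct $S$ and $S'$ from the same $Z$. On $\{Z^2\le2L\}$, Lemma 3 with $s=L/n$ shows that $\psi_m(Z)/r$ lies between $0$ and $\lambda_0\psi_n(Z)$. By (8), on this event $S'/r\le\lambda_0S_++2$, and so for $t\ge0$

$$(S'/r-\lambda t)_+\le\lambda_0(S-t)_++(2-\varepsilon t)_+ .$$

Moreover $(2-\varepsilon t)_+\le\varepsilon(\mathbf ES_+-t)_+\le\varepsilon\,\mathbf E(S-t)_+$. Taking expectations and using $r\lambda\ge1$, we get

$$\mathbf E\Big(\frac{S'}{r\lambda}-t\Big)_+\le\mathbf E(S-t)_++\mathbf E\big[|S'|;\,Z^2>2L\big].$$

The second derivative of $D(\cdot\|q)$ at $y$ is $1/(y(1-y))$, so $D(q+t\|q)\ge t^2/\big(2(q(1-q)+|t|)\big)$. With (8) this yields $|S'|\le1+\sqrt r\,\sigma|Z|+Z^2$. The last expectation is therefore at most $C\sigma(1+L)e^{-L}$.

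The same argument applies to $-S$ and $-S'$. Up to an affine function, $\varphi(y)$ is an integral of the functions $(y-t)_+$ and $(-y-t)_+$, $t\ge0$, against a positive measure of total mass at most $2$. This proves the binomial case.

For the Poisson case, let $n\to\infty$ with $\rho=\nu/n$ and $q=\mu/n$. The variables converge in distribution with bounded variances, and $\Theta$ is continuous. ■

## 4 The Multivariate Case

Assume $np\ge4$ and fix $x\in\Xi_p$. Put

$$T_k=\sum_{s\le k}(\omega_s-x),\qquad X=T_m/m,\qquad Y=T_n/n.$$

These vectors lie in the linear space $V$ spanned by $\Xi-x$. Let $e_j$ denote the unit vectors, and define

$$\begin{aligned}
\sigma_j^2&=nx_j(1-x_j),& b_j&=\frac{\sigma_j}{5n}\,e_j&&\text{on the cube},\\
\sigma_j^2&=nx_j,& b_j&=\frac{\sigma_j}{5n}\,(e_j-x)&&\text{on the simplex}.
\end{aligned}$$

Let $\|\cdot\|$ be the norm on $V$ whose unit ball is the convex hull of the vectors $\pm b_j$.

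We first compare $\mathbf EG(X/\lambda)$ with $\mathbf EG(Y)$ for a convex $G:V\to\mathbf R$ that is $1$-Lipschitz in this norm. Subtracting a supporting affine function at $0$ does not change the difference. We may thus assume that $G\ge0=G(0)$, with Lipschitz constant $2$. Then $G(X/\lambda)$ is nonincreasing in $\lambda$.

### 4.1 Hyper-rectangular domain

Here
$$Y=\sum_j\frac{5S_j}{\sigma_j}\,b_j,\qquad X=\sum_j\frac{5S_j'}{r\sigma_j}\,b_j,$$
where the $S_j$ and $S_j'$ are centered binomial variables with parameters $(n,x_j)$ and $(rn,x_j)$. The terms within each sum are independent. Following Lindeberg's method, we replace $S_j'/(r\lambda)$ by $S_j$ one index at a time. With the other terms fixed, $G$ is a convex $(10/\sigma_j)$-Lipschitz function of the variable being replaced. Lemma 4 gives

$$\mathbf EG(X/\lambda)\le\mathbf EG(Y)+Cd(1+L)e^{-L}\qquad\text{for }\lambda\ge\Theta_\rho(L/\nu)+20/\sqrt\nu.\tag{10}$$

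### 4.2 Simplicial domain

The multinomial counts are dependent, so we first make the number of trials Poisson. Fix $0<\gamma\le1/4$. Let $N$ and $N'$ be Poisson variables with means $(1-\gamma)n$ and $(1-\gamma)m$, independent of the $\omega_s$.

Because $\sum_jx_j(e_j-x)=0$, we can write $T_N=\sum_jS_j(e_j-x)$, where the $S_j$ are independent centered Poisson variables with parameters $(1-\gamma)nx_j$. The vector $T_{N'}$ has the same form, with the parameters multiplied by $r$. Put

$$\nu'=(1-\gamma)np,\qquad\lambda'=\Theta_0(L/\nu')+20/\sqrt{\nu'}.$$

The replacement argument and the Poisson case of Lemma 4 give

$$\mathbf EG\Big(\frac{T_{N'}}{m\lambda'}\Big)\le\mathbf EG(T_N/n)+Cd(1+L)e^{-L}.\tag{11}$$

By exchangeability, $\mathbf E[T_{N'}\mid T_m]=\beta T_m$, where
$$\beta=\frac{\mathbf E\min(N',m)}m\ge1-\gamma-m^{-1/2}.$$
Jensen's inequality shows that the left side of (11) is at least $\mathbf EG(\beta X/\lambda')$.

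For the right side we condition on $N=k$. If $k\le n$, then $\mathbf EG(T_k/n)\le\mathbf EG(Y)$, because $(T_k)$ is a martingale. For every $k$, the $j$-th count has variance at most $kx_j$, so

$$\mathbf EG(T_k/n)\le2\,\mathbf E\|T_k/n\|\le10(d+1)\sqrt{k/n}.$$

Chernoff's bound gives $\mathbf P(N>n)\le e^{n(\gamma+\log(1-\gamma))}\le e^{-\gamma^2n/2}$. By the Cauchy–Schwarz inequality, the values $k>n$ contribute at most $10(d+1)e^{-\gamma^2n/4}$. Altogether,

$$\mathbf EG(X/\lambda)\le\mathbf EG(Y)+Cd\Big((1+L)e^{-L}+e^{-\gamma^2n/4}\Big)\qquad\text{for }\lambda\ge\frac{\lambda'}{1-\gamma-m^{-1/2}}.\tag{12}$$

The next proposition collects the two cases.

**Proposition 5** *Let $np\ge4$, $x\in\Xi_p$, $L>0$ and $0<\gamma\le1/4$. Every convex $G:V\to\mathbf R$ that is $1$-Lipschitz for $\|\cdot\|$ satisfies (10) on the cube and (12) on the simplex.*

### 4.3 Removing the Lipschitz condition

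A general convex function may be enormous on rare outcomes, so small additive errors do not suffice for (1). We show that if $Y$ rarely leaves a convex set, then $X$ leaves it much more rarely. A Gaussian counterpart is the inequality of Landau and Shepp [12].

The proof reduces the claim to a small-set expansion argument in the style of Kahn, Kalai and Linial [10]. It uses the Hoeffding decomposition as in [4], and a fourth-moment estimate modeled on Bonami's lemma (see [13, Chapters 8 and 9]). The symmetry of the counts keeps the constants independent of $p$ and $d$.

**Lemma 6** *Let $np\ge1$, $x\in\Xi_p$, and let $\ell\le n$ be a positive integer. For a convex set $K\subset V$, put $\alpha=\mathbf P(Y\notin K)$. Then*

$$\mathbf P(X\notin K)\le r^2\big(C_\ell\sqrt\alpha+r^{-\ell}\big)\,\alpha,$$

*where $C_\ell$ depends only on $\ell$.*

*Proof.* Let $A=\{Y\notin K\}$. The vector $X$ is the average of $r$ block means, each of which has the same joint distribution with $X$ as $Y$ has. If $X\notin K$, at least one block mean lies outside $K$. Hence $\mathbf P(A\mid X)\ge1/r$ on $\{X\notin K\}$, and

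$$\mathbf P(X\notin K)\le r^2\,\mathbf E\big[\mathbf P(A\mid X)^2\big].\tag{13}$$

Arrange the trials in an array with $m$ rows and independent entries. For the cube there are $d$ columns of binary entries. For the simplex there is one column, whose entries have $d+1$ possible values. Every value has probability at least $p$.

Write the Hoeffding decomposition as $1_A=\sum_Ih_I$. Here $I$ ranges over sets of positions in the first $n$ rows, and $h_I$ depends only on the entries in $I$ and has mean zero in each of them. The $h_I$ are orthogonal. Put $Q_k=\sum_{|I|=k}h_I$, so that $\sum_k\mathbf EQ_k^2=\alpha$.

Conditioning on $X$ is the same as averaging over independent permutations $\pi$ of the $m$ entries in each column. This operation preserves the degree $k$. The event $A$ is invariant under permutations of the first $n$ entries in each column. Thus $\pi$ carries $h_I$ to $h_{\pi I}$ if $\pi I$ lies in the first $n$ rows, and otherwise to a function orthogonal to $Q_k$. The first alternative has probability at most $(n/m)^k$. Since conditional expectation is an orthogonal projection,

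$$\mathbf E\big[\mathbf P(A\mid X)^2\big]=\sum_k\mathbf E\big[Q_k\,\mathbf E[Q_k\mid X]\big]\le\sum_kr^{-k}\,\mathbf EQ_k^2.\tag{14}$$

We claim that for $1\le k\le n$,

$$\mathbf EQ_k^4\le C_k'\,(\mathbf EQ_k^2)^2,\tag{15}$$

where $C_k'$ depends only on $k$.

Write $k!\,Q_k$ as a sum over ordered $k$-tuples of distinct positions. Call a pair (column, value) a *label*, and let $p_a\ge p$ be the probability of the label $a$. By symmetry, each summand is a function $h(a_1,\dots,a_k)$ of the labels seen at its positions, and this function does not depend on the rows. Put

$$W(a_1,\dots,a_k)=|h(a_1,\dots,a_k)|\sqrt{p_{a_1}\cdots p_{a_k}},\qquad w^2=\sum W^2.$$

For each tuple of columns there are at least $n(n-1)\cdots(n-k+1)\ge(n/e)^k$ admissible choices of rows. Therefore

$$k!\,\mathbf EQ_k^2\ge(n/e)^kw^2.\tag{16}$$

Now expand $\mathbf E(k!\,Q_k)^4$. In each term, partition the $4k$ slots according to which positions coincide. The term vanishes if some class is a singleton. Consider a partition with $v$ classes, of sizes $c_1,\dots,c_v\ge2$, so that $v\le2k$. Each class meets each of the four tuples at most once, and there are at most $n^v$ choices of rows. The total contribution of this partition is at most

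$$n^v\sum_{a_1,\dots,a_v}\Big(\prod_{i=1}^vp_{a_i}^{\,1-c_i/2}\Big)W_1W_2W_3W_4\le n^vp^{\,v-2k}\sum_{a_1,\dots,a_v}W_1W_2W_3W_4,$$

where $W_1,\dots,W_4$ are the values of $W$ at the labels of the four tuples.

Every summation variable occurs in at least two factors. Sum over one variable at a time, using
$$\sum_a\prod_{i=1}^cy_i(a)\le\prod_{i=1}^c\Big(\sum_ay_i(a)^2\Big)^{1/2}\qquad(c\ge2).$$
This bounds the last sum by $w^4$. Also $n^vp^{v-2k}=n^{2k}(np)^{v-2k}\le n^{2k}$. The number of partitions depends only on $k$, so (16) yields (15).

Finally, Hölder's inequality gives $\mathbf EQ_k^2=\mathbf E[1_AQ_k]\le\alpha^{3/4}(\mathbf EQ_k^4)^{1/4}$. With (15) this implies $\mathbf EQ_k^2\le\sqrt{C_k'}\,\alpha^{3/2}$. Also $Q_0^2=\alpha^2\le\alpha^{3/2}$. Use these estimates in (14) for $k\le\ell$, and bound the remaining terms by $r^{-\ell}\alpha$. The lemma follows from (13). ■

### 4.4 The contraction factor

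We can now prove the main result.

**Theorem 7** *Fix an integer $r\ge2$. Let $\Xi$ be the $d$-dimensional cube or simplex, and let $\rho=p/(1-p)$. Then*

$$\theta(\Xi,p,n,r)=\Theta_\rho\Big(\frac{\log d}{n\rho}\Big)+o(1)\qquad\text{as }np\to\infty,$$

*uniformly in $d\ge1$ and in the admissible margins $p$.*

*Proof.* We use the notation (6). By compactness and the continuity of $\Theta$, it suffices to consider a sequence of parameters, with one type of domain, along which
$$\nu\to\infty,\qquad\rho\to\rho_0\in[0,1],\qquad\kappa\to\kappa_0\in[0,\infty].$$
We must show that $\theta\to\Theta^*:=\Theta_{\rho_0}(\kappa_0)$.

*Upper bound.* Since $\theta\le1$, we may assume $\Theta^*<1$, and then $\kappa_0<\infty$. Fix $\lambda\in(\Theta^*,1)$ and $0<\varepsilon\le1-\lambda$.

Apply Proposition 5 with $L=\log d+\sqrt\nu$ and $\gamma=n^{-1/4}$. Since $L=O(\nu)$, we have $d(1+L)e^{-L}\to0$. On the cube, the threshold for $\lambda$ in (10) tends to $\Theta^*$.

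On the simplex, $d\le1/p\le n$, so $de^{-\gamma^2n/4}\to0$ as well. If $\rho_0=0$, then $L/\nu'\to\kappa_0$. If $\rho_0>0$, then $d$ is bounded, so $L/\nu'\to0=\kappa_0$. In either case the threshold in (12) tends to $\Theta^*$. Hence, on both domains,

$$\mathbf EG(X/\lambda)\le\mathbf EG(Y)+o(1),\tag{17}$$

uniformly over $x\in\Xi_p$ and convex $1$-Lipschitz $G$.

Now let $f$ be any convex function on $\Xi$, and let $x\in\Xi_p$. Subtract from $f(x+\cdot)$ a supporting affine function at $0$, and extend the result by $+\infty$. We obtain a convex $g:V\to[0,\infty]$ with $g(0)=0$, and the errors at orders $m$ and $n$ are $\mathbf Eg(X)$ and $\mathbf Eg(Y)$. If the second vanishes, so does the first. We may therefore normalize $\mathbf Eg(Y)=1$.

First we discard the large values of $g$. Choose $\ell$, and then $s>0$, so that $r^2(C_\ell s^{-1/2}+r^{-\ell})\le\varepsilon$. Far along the sequence $n\ge\ell$. For $t\ge s$, Markov's inequality gives $\mathbf P(g(Y)>t)\le1/s$. Applying Lemma 6 to $K=\{g\le t\}$ and integrating over $t\ge s$, we obtain

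$$\mathbf Eg(X)\le\mathbf E\min\{g(X),s\}+\varepsilon.\tag{18}$$

Next, $g\le1$ on the unit ball of $\|\cdot\|$. Indeed, $\mathbf E[Y\mid Y_j]$ equals $Y_je_j$ on the cube and $Y_j(e_j-x)/(1-x_j)$ on the simplex. By (9), $\mathbf E[Y1_{\{\pm Y_j>0\}}]=\pm t_jb_j$ for some $t_j\ge1$. Jensen's inequality and $g\ge0=g(0)$ give $g(\pm b_j)\le g(\pm t_jb_j)\le1$.

Put $M=s/(\lambda\varepsilon)$ and define

$$G(z)=\inf_{w\in V}\big\{g(z-w)+M\|w\|\big\}.$$

This function is convex and $M$-Lipschitz, and $0\le G\le g$. We claim that

$$\min\{g(\lambda z),s\}\le\lambda G(z)+\varepsilon\qquad(z\in V).\tag{19}$$

This is clear if $\lambda G(z)\ge s$. Otherwise the infimum is approached by vectors $w$ with $\|w\|<\varepsilon$. For these, convexity gives

$$g(\lambda z)\le\lambda g(z-w)+\varepsilon g(\lambda w/\varepsilon)+(1-\lambda-\varepsilon)g(0)\le\lambda g(z-w)+\varepsilon,$$

and (19) follows.

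Combining (18), (19) and (17) applied to $G/M$, we find

$$\mathbf Eg(X)\le\lambda\,\mathbf EG(X/\lambda)+2\varepsilon\le\lambda+2\varepsilon+M\cdot o(1).$$

The number $M$ depends only on $r$, $\lambda$ and $\varepsilon$. Thus $\limsup\theta\le\lambda+2\varepsilon$. Now let $\varepsilon\downarrow0$ and $\lambda\downarrow\Theta^*$.

*Lower bound.* Take $\xi\equiv x$ with $x_1=\dots=x_d=p$. On the simplex put $x_{d+1}=1-dp\ge p$.

If $\kappa_0=0$, use $f(y)=|y_1-p|$. Since $np(1-p)\to\infty$, the central limit theorem and uniform integrability show that the ratio of the errors tends to $r^{-1/2}=\Theta^*$.

If $\kappa_0>0$, use

$$f(y)=\max_{j\le d}\,(1-y_j/p)_+=\min\{t\ge0:\ pt\ge p-y_j,\ j=1,\dots,d\}.\tag{20}$$

Let $k=n$ or $k=m$, and let $U_j=1-y_j/p$, evaluated at the sample mean of order $k$. Fix $u\in(0,1)$. By (8), $\mathbf P(U_j>u)$ eventually lies between the two numbers
$$\Phi\Big(-\sqrt{2k\rho\,J_\rho\big(u\pm1/(kp)\big)}\Big).$$
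The number of $j\le d$ with $U_j>u$ therefore has mean

$$\exp\big\{\nu\big(\kappa-(k/n)J_{\rho_0}(u)+o(1)\big)\big\}.$$

This mean tends to $\infty$ if $u<u_{\rho_0}(\kappa_0n/k)$, and to $0$ if $u>u_{\rho_0}(\kappa_0n/k)$.

The variance of this number is at most its mean. On the cube the events are independent. On the simplex they are pairwise nonpositively correlated, because one multinomial count is stochastically decreasing in another. By the inequalities of Markov and Chebyshev, $\max_j(U_j)_+$ tends in probability to $u_{\rho_0}(\kappa_0n/k)$. Since $0\le f\le1$, the bound $EM_k$ has the same limit. As $f(x)=0$, the ratio of the errors tends to $\Theta^*$. ■

The theorem extends the estimate (5) to all dimensions. A variant of (20) shows that the required margin has the right order.

**Corollary 8** *Let $\Xi$ be the $d$-dimensional cube or simplex.*

*(i) There is an absolute constant $C$ such that, if $np\ge C\log(d+1)$, then (5) holds for every convex $f:\Xi\to\mathbf R$ and every $\xi$ with margin $p$.*

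*(ii) For all admissible parameters,*
$$\theta\ge1-\frac1{d(1-p)^{rn}}.$$

*Proof.* If (i) failed, there would be a sequence with $r=2$, $np/\log(d+1)\to\infty$ and $\theta>3/4$. Theorem 7 gives $\theta\to2^{-1/2}$ along it, a contradiction.

For (ii), take $\xi\equiv x$ as in the preceding proof. Let $f(y)=\max_{j\le d}(1-y_j/\delta)_+$ with $\delta=\min\{p,1/m\}$. Then $f(x)=0$ and $EM_n\le1$, while $EM_m$ is the probability that at least one of the first $d$ counts is zero. The number of zero counts has mean $d(1-p)^m$ and variance at most its mean. Chebyshev's inequality completes the proof. ■

Since $1-p\ge4^{-p}$ for $p\le1/2$, part (ii) shows that (5) can hold for all convex $f$ and all $\xi$ with margin $p$ only if $np\ge\log(d/4)/\log16$.

Part (ii) also bears on the comparison of the two domains in [6]. At a fixed order, the simplicial bound uses polynomially many evaluations of $f$ and the rectangular bound uses exponentially many. Suppose, however, that we require $\theta\le\theta_0$ for some $\theta_0<1$, and that $d'=(1-\theta_0)d>1$. Then $m\ge d\log d'$ on the simplex and $m\ge\log_2d'$ on the cube. The corresponding numbers of grid points, $\binom{m+d}d$ and $(m+1)^d$, are both at least $(\log d')^d$.

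Conversely, if $p$ is half its largest admissible value, part (i) gives $\theta\le3/4$ with at most $(C\log(d+1))^d$ grid points on either domain. A guaranteed reduction of the error therefore takes $\exp\{(1+o(1))\,d\log\log d\}$ grid points on both.

## 5 A Stopping Rule

We now introduce a decision $a$ in a convex set $\mathcal A$, and consider

$$z^*=\min_{a\in\mathcal A}\mathbf Ef(a,\xi),\qquad z_k^*=\min_{a\in\mathcal A}\mathbf EB_k(f(a,\cdot);\xi).$$

We assume that the minima are attained. Corollary 8 brackets the cost of each fixed decision. To bracket $z^*$ using only two optimal values, we assume that $f$ is jointly convex. This is the case in a two-stage linear program in which only the right-hand-side vector is random.

**Theorem 9** *There are absolute constants $c,C>0$ with the following property. Let $f:\mathcal A\times\Xi\to\mathbf R$ be jointly convex, with $|f(a,y)-f(a,y')|\le\Lambda\|y-y'\|_1$. If $\xi$ has margin $p$ and $np\ge C$, then*

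$$4z_{2n}^*-3z_n^*-C\Lambda d\,e^{-cnp}\le z^*\le z_{2n}^*.$$

*Proof.* The right inequality holds because $EM_{2n}$ is an upper bound. For the left one, extend $f$ to all $y$ by $\inf_{y'\in\Xi}\{f(a,y')+\Lambda\|y-y'\|_1\}$. This preserves joint convexity and the Lipschitz constant. Since $\|b_j\|_1\le1$, each function $f(a,x+\cdot)$ is $\Lambda$-Lipschitz on $V$ for $\|\cdot\|$.

Let $r=2$, and choose $c_1>0$ so that $\Theta_\rho(\kappa)\le0.72$ for all $\rho\in[0,1]$ and $\kappa\le2c_1$. Apply Proposition 5 with $L=c_1np$ and $\gamma=1/100$. Once $np$ exceeds an absolute constant, $\lambda=3/4$ is admissible in both (10) and (12). Thus, for $x\in\Xi_p$,

$$\mathbf Ef(a,x+\tfrac43X)\le\mathbf Ef(a,x+Y)+C\Lambda d\,e^{-cnp}.$$

Let $a_n$ and $a^*$ attain $z_n^*$ and $z^*$. Joint convexity gives

$$f\big(\tfrac34a_n+\tfrac14a^*,\,x+X\big)\le\tfrac34f\big(a_n,\,x+\tfrac43X\big)+\tfrac14f(a^*,x).$$

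Take expectations, and then integrate $x$ against the distribution of $\xi$. The result is
$$z_{2n}^*\le\tfrac34z_n^*+\tfrac14z^*+C\Lambda d\,e^{-cnp},$$
which rearranges to the claim. ■

One may therefore stop when $3(z_n^*-z_{2n}^*)$ and the exponential term are both small. The latter cannot be omitted. Take $\Xi=[0,1]$, $\xi\equiv1/2$, $\mathcal A=[1/2,1]$ and

$$f(a,y)=a+\Lambda(y-a)_+,\qquad\Lambda=4^n.$$

For $k\le2n$, the objective at order $k$ is at least $a+\Lambda2^{-k}(1-a)\ge1$, with equality at $a=1$. Hence $z_n^*=z_{2n}^*=1$, while $z^*=1/2$. The extrapolated value exceeds $z^*$ by $\Lambda4^{-n}/2$.

## 6 Summary

We have determined how much the monotonicity of the Dokov–Morton bounds can be improved when the order is multiplied by a fixed integer and the support has a margin. In one variable the contraction factor is an exact ratio of binomial mean deviations. On rectangles and simplices it is $\Theta_\rho(\log d/(n\rho))+o(1)$ as $np\to\infty$, uniformly in the dimension.

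A margin of order $\log(d+1)$ grid cells suffices for $4EM_{2n}-3EM_n$ to be a lower bound for every convex function, and this order is necessary for large $d$. The same extrapolation applies to the optimal values of jointly convex Lipschitz programs, with an exponentially small correction that cannot be dropped. The univariate constants are explicit; we have not computed the absolute constants in Corollary 8(i) and Theorem 9.
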